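# Strong Calmness over Constraint Sets in Banach Spaces without Condition (S)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Condition (S), strong calmness of a closed multifunction over a closed set is known to be characterized by the Clarke coderivative and normal cone at the reference point. We prove this characterization, in arbitrary Banach spaces, under a strictly weaker Condition (C) on convex combinations of secants. We also attach to a closed set at a point a constant $\gamma\in[0,1]$, which equals $1$ under Condition (S). When this constant is positive for the graph and for the constraint set, the strong calmness modulus $\tau$ and the dual constant $\eta$ satisfy $1/\eta\le\tau\le\max\{4/\gamma,\,200/(\gamma^2\eta)\}$, where $\gamma$ is the smaller of the two values. The exponent $2$ is optimal. Positivity of $\gamma$ for the constraint set is necessary for any linear estimate valid for all convex multifunctions. The proof uses infinite Ramsey theory. Finally, the characterization holds for all data whose Clarke normals are Fréchet normals exactly when the decision space has the Schur property.

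**Keywords:** strong calmness, Condition (S), coderivative, normal cone, Ramsey theorem, Schur property

**Mathematics Subject Classification:** 90C31, 49J52, 49J53, 46B20, 05D10

## 1. Introduction

Strong (or isolated) calmness is a basic stability property of solution mappings in optimization. Let $X,Y$ be real Banach spaces, $M:Y\rightrightarrows X$ a closed multifunction, $A\subset X$ a closed set and $\bar x\in M(\bar y)\cap A$. One calls $M$ strongly calm at $(\bar y,\bar x)$ over $A$ if, for some $k>0$,
$$\|x-\bar x\|\le k(\|y-\bar y\|+d(x,A))\quad\text{for all }(y,x)\in\operatorname{gph}(M)\text{ near }(\bar y,\bar x).\tag{1}$$
The associated dual condition is that, for some $\sigma>0$,
$$\sigma B_{X^*}\subset D_c^*M^{-1}(\bar x,\bar y)(B_{Y^*})+N_c(A,\bar x)\cap B_{X^*}.\tag{2}$$
Let $\tau=\tau(M,A)$ be the infimum of the constants $k$ in (1), and $\eta=\eta(M,A)$ the supremum of the constants $\sigma$ in (2). We use the conventions $\inf\emptyset=\infty$, $\sup\emptyset=0$, $1/0=\infty$ and $1/\infty=0$.

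Huang and Wei (2015, Theorem 3.2 and Remark 3.1) showed that (1) and (2) are equivalent, with $\tau=1/\eta$, if $\operatorname{gph}(M)$ and $A$ satisfy Condition (S). Results of this kind go back to Zheng and Ng (2009); see also (He, Yang & Zhang, 2012). Condition (S) says that a set lies within $o(\|z-\bar z\|)$ of its Clarke tangent cone, uniformly over directions (compare Shapiro, 1994). In infinite dimensions it fails for simple sets defined by smooth superposition operators (Example 3.1).

For finite-dimensional $X$, Cibulka, Dontchev and Kruger (2018, Section 5) proved that surjectivity of the Fréchet coderivative suffices for strong calmness. Criteria based on uniform approximations and on perturbations can be found in that paper and in (Uderzo, 2016; Gfrerer & Kruger, 2023).

This paper determines how far Condition (S) can be relaxed when $\tau$ is to be estimated linearly by $1/\eta$. We require only that some *convex combinations* of the unit secants approach the tangent cone without tending to zero. This is Condition (C), and a constant $\gamma$ measures it. The results are as follows.

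- Under Condition (C), (1) and (2) are equivalent. If $\gamma>0$ for both sets, then $1/\eta\le\tau\le\max\{4/\gamma,200/(\gamma^2\eta)\}$ (Theorem 3.1).
- For each individual set $A$, positivity of $\gamma$ is necessary for a linear estimate valid for all convex $M$, and $1/\gamma$ is the least possible slope $c\ge1$ (Theorem 3.2). The exponent $2$ in Theorem 3.1 cannot be lowered (Example 3.2).
- The sufficiency of Fréchet coderivative surjectivity extends to all Schur spaces $X$, such as $\ell_1$, and to no others (Theorem 3.3).

The main difficulty is that the convex combinations that suit $M$ need not suit $A$. We overcome it with a dichotomy of Gasparis (2001) and a one-sided form of the partial unconditionality arguments for weakly null sequences (Odell, 1993; Argyros, Mercourakis & Tsarpalias, 1998; Dilworth, Odell, Schlumprecht & Zsák, 2009). These combinatorial ideas belong to those authors. Conditions that prevent normalized differences from vanishing weakly are also familiar from second-order optimality theory (see Christof & Wachsmuth, 2018).

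Section 2 collects the duality and combinatorial lemmas. Section 3 contains the main results, the examples and an application to constraint systems. Section 4 concludes.

## 2. Preliminaries

Product spaces carry the sum norm unless stated otherwise. For a closed subset $\Omega$ of a Banach space $Z$ and $\bar z\in\Omega$, we denote by $T_c(\Omega,\bar z)$, $N_c(\Omega,\bar z)$ and $\hat N(\Omega,\bar z)$ the Clarke tangent cone, its polar, and the Fréchet normal cone. The first is a closed convex cone, $\hat N\subset N_c$, and
$$d(z,T_c(\Omega,\bar z))=\max\{\langle z^*,z\rangle:z^*\in N_c(\Omega,\bar z)\cap B_{Z^*}\}.\tag{3}$$
We call $\Omega$ *Fréchet regular* at $\bar z$ if $N_c(\Omega,\bar z)=\hat N(\Omega,\bar z)$. The relation $x^*\in D_c^*M^{-1}(\bar x,\bar y)(y^*)$ means that $(-y^*,x^*)\in N_c(\operatorname{gph}(M),(\bar y,\bar x))$. The Fréchet coderivative $\hat D^*M^{-1}$ is defined in the same way from $\hat N$.

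A *secant sequence* of $\Omega$ at $\bar z$ is a sequence $\mathbf z=(z_n)$ of the form
$$z_n=\frac{c_n-\bar z}{\|c_n-\bar z\|},\qquad c_n\in\Omega\setminus\{\bar z\},\quad c_n\to\bar z.$$
Condition (S) requires that for each $\varepsilon>0$ one has $\langle z^*,z-\bar z\rangle\le\varepsilon\|z-\bar z\|$ for all $z^*\in N_c(\Omega,\bar z)\cap B_{Z^*}$ and all $z\in\Omega$ near $\bar z$. By (3), this means that $d(z_n,T_c(\Omega,\bar z))\to0$ for every secant sequence.

In the proofs we translate so that $(\bar y,\bar x)=(0,0)$. We write
$$P:=T_c(\operatorname{gph}(M),(\bar y,\bar x)),\qquad Q:=T_c(A,\bar x).$$
The first lemma is standard; compare (Huang & Wei, 2015, Lemma 3.1).

**Lemma 2.1.** *For arbitrary closed $M$ and $A$, the following hold.*

*(i) Inclusion (2) holds if and only if $\sigma\|u\|\le\|v\|+d(u,Q)$ for all $(v,u)\in P$.*

*(ii) $1/\eta\le\tau$.*

*(iii) $\eta>0$ if and only if*
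$$D_c^*M^{-1}(\bar x,\bar y)(Y^*)+N_c(A,\bar x)=X^*.\tag{4}$$

*Proof.* (i) Every $x^*$ in the right side of (2) satisfies $\langle x^*,u\rangle\le\|v\|+d(u,Q)$ on $P$. This gives one implication. Conversely, assume the inequality and let $\|x^*\|\le\sigma$. The origin minimizes the continuous convex function $\|v\|+d(u,Q)-\langle x^*,u\rangle$ over $P$. By the convex sum rule, there are $y^*\in B_{Y^*}$ and $x_2^*\in N_c(A,\bar x)\cap B_{X^*}$ such that $(-y^*,x^*-x_2^*)$ lies in the polar of $P$. This is (2).

(ii) Assume (1), and let $(v,u)\in P$ and $q\in Q$. There are $(v_n,u_n)\to(v,u)$ and $q_n\to q$ with $(v_n,u_n)/n\in\operatorname{gph}(M)$ and $q_n/n\in A$. Hence $\|u\|\le k(\|v\|+\|u-q\|)$. By (i), $\eta\ge1/k$.

(iii) The left side of (4) is a cone, so (2) implies (4). If (4) holds, every $x^*\in X^*$ is bounded above on
$$U:=\{u:\ \|v\|+d(u,Q)\le1\text{ for some }v\text{ with }(v,u)\in P\}.$$
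By the uniform boundedness principle, $U$ is bounded. Homogeneity and (i) give $\eta>0$. □

We use the following Ramsey theorem of Galvin (see Galvin & Prikry, 1973).

**Lemma 2.2.** *Let $\mathcal H$ be a family of finite subsets of $\mathbb N$. Every infinite $N\subset\mathbb N$ has an infinite subset $L$ such that either no subset of $L$ belongs to $\mathcal H$, or every infinite subset of $L$ has an initial segment in $\mathcal H$.*

A family is *hereditary* if it contains all subsets of its members. Put $\mathcal F|L:=\{E\in\mathcal F:E\subset L\}$. The next lemma is due to Gasparis (2001); we include the short proof.

**Lemma 2.3.** *Let $\mathcal F,\mathcal G$ be hereditary families of finite subsets of $\mathbb N$. Every infinite $N$ has an infinite subset $L$ with $\mathcal F|L\subset\mathcal G$ or $\mathcal G|L\subset\mathcal F$.*

*Proof.* Apply Lemma 2.2 to $\mathcal F\setminus\mathcal G$. The first alternative gives $\mathcal F|L\subset\mathcal G$. In the second, let $E\in\mathcal G|L$, and extend $E$ to an infinite subset of $L$ having $E$ as an initial segment. This set has an initial segment $I\in\mathcal F\setminus\mathcal G$. Since $\mathcal G$ is hereditary, $I\not\subset E$. Hence $E\subset I$, and so $E\in\mathcal F$. □

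For $K\subset\mathbb R^{\mathbb N}$ and $\theta>0$, let $\mathcal F_\theta(K)$ be the hereditary family of finite sets $E$ such that some $g\in K$ satisfies $g\ge\theta$ on $E$.

**Lemma 2.4.** *Let $K\subset\mathbb R^{\mathbb N}$ be compact in the product topology, and let $\theta,\beta>0$. Suppose that $\liminf_n g(n)>-\beta$ for all $g\in K$. Then every infinite $N$ has an infinite subset $L$ with the following property: for each $E\in\mathcal F_\theta(K)|L$, some $g\in K$ satisfies $g\ge\theta$ on $E$ and $g\ge-\beta$ on $L$.*

*Proof.* We first show that, for any $H\subset K$, every infinite set has an infinite subset $N'$ satisfying:

$(*)$ if $m\in N'$, $E\in\mathcal F_\theta(H)|N'$, and all elements of $E$ exceed $m$, then some $g\in H$ has $g\ge\theta$ on $E$ and $g(m)\ge-\beta$.

Apply Lemma 2.2 to the family of sets $\{m\}\cup E$ for which $E\in\mathcal F_\theta(H)$, all elements of $E$ exceed $m$, and no such $g$ exists. We must exclude the second alternative. Suppose it holds on $\{m_1<m_2<\cdots\}$, and fix $k$.

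For each $i\le k$, the set $\{m_i,m_{k+1},m_{k+2},\dots\}$ has an initial segment $\{m_i\}\cup E_i$ in the family. The sets $E_i$ are nested. Choose $g_k\in H$ with $g_k\ge\theta$ on the largest of them. Then $g_k(m_i)<-\beta$ for all $i\le k$. A cluster point $g\in K$ of $(g_k)$ has $g(m_i)\le-\beta$ for all $i$, which contradicts the hypothesis. This proves the claim.

We now construct $l_1<l_2<\cdots$ and infinite sets $N=N_0\supset N_1\supset\cdots$. Given $J_k:=\{l_1,\dots,l_{k-1}\}$ and $I\subset J_k$, put
$$H_{k,I}:=\{g\in K:\ g\ge\theta\text{ on }I,\ g\ge-\beta\text{ on }J_k\}.$$
Choose an infinite $N_k\subset N_{k-1}\setminus J_k$ satisfying $(*)$ for each of these finitely many sets. Let $l_k:=\min N_k$ and $L:=\{l_1,l_2,\dots\}$.

Let $E\in\mathcal F_\theta(K)|L$, and take $g_0\in K$ with $g_0\ge\theta$ on $E$. We find inductively $g_k\in K$ with $g_k\ge\theta$ on $E$ and $g_k\ge-\beta$ on $J_{k+1}$. If $l_k\in E$, take $g_k=g_{k-1}$. Otherwise put $I=E\cap J_k$. Then $g_{k-1}$ shows that $E\setminus I\in\mathcal F_\theta(H_{k,I})|N_k$, and $(*)$ with $m=l_k$ gives $g_k$. Any cluster point of $(g_k)$ has the required properties. □

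## 3. Main Results

We first introduce the hypothesis that replaces Condition (S).

**Definition 3.1.** For a secant sequence $\mathbf z$ of $\Omega$ at $\bar z$, let
$$\gamma(\mathbf z):=\inf_{k\in\mathbb N}\ \sup\big\{\|z\|:\ z\in\operatorname{co}\{z_n:n\ge k\},\ d(z,T_c(\Omega,\bar z))\le1/k\big\}.$$
Let $\gamma(\Omega,\bar z)$ be the infimum of $\gamma(\mathbf z)$ over all secant sequences. It is taken to be $1$ if $\bar z$ is isolated.

The set $\Omega$ satisfies *Condition (C)* at $\bar z$ if $\gamma(\mathbf z)>0$ for every secant sequence. The multifunction $M$ satisfies *Condition (C)* at $(\bar y,\bar x)$ if $\gamma(\mathbf z)>0$ for every secant sequence $\mathbf z=((v_n,u_n))$ of $\operatorname{gph}(M)$ with $v_n\to0$.

The number $\gamma(\mathbf z)$ does not depend on finitely many terms, and it cannot increase on passing to a subsequence. Clearly,
$$\text{Condition (S)}\ \Longrightarrow\ \gamma(\Omega,\bar z)=1\ \Longrightarrow\ \text{Condition (C)}.$$
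The following proposition gives other ways to verify the new condition.

**Proposition 3.1.** *(i) Condition (C) for a set implies Fréchet regularity.*

*(ii) If $\Omega$ is Fréchet regular at $\bar z$, then $\gamma(\mathbf z)\ge\limsup_n\langle z^*,z_n\rangle$ for every secant sequence and every $z^*\in B_{Z^*}$. In that case Condition (C) needs to be checked only for weakly null secant sequences.*

*(iii) Condition (C) holds if each $z^*\in N_c(\Omega,\bar z)$ satisfies*
$$\langle z^*,z-\bar z\rangle\le b\|z-\bar z\|^{1+\alpha}\quad\text{for }z\in\Omega\text{ near }\bar z,$$
*where $b>0$, $\alpha>0$ and the neighbourhood may all depend on $z^*$.*

*Proof.* Write $T=T_c(\Omega,\bar z)$ and $N_c=N_c(\Omega,\bar z)$.

(i) If a unit vector $z^*\in N_c$ is not a Fréchet normal, some secant sequence has $\langle z^*,z_n\rangle\ge\delta>0$. By (3), its convex hull is at distance at least $\delta$ from $T$. So $\gamma(\mathbf z)=0$.

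(ii) The convex hull of any secant sequence is at distance zero from $T$. Otherwise, separation would give a Clarke normal that is bounded below by a positive number on the sequence, and this would not be a Fréchet normal. Apply this to the tails of a subsequence along which $\langle z^*,z_n\rangle$ tends to its upper limit.

(iii) The set is Fréchet regular. By (ii), it suffices to show that $\liminf_n d(z_n,T)=0$ for every weakly null secant sequence, since then $\gamma(\mathbf z)=1$. Let $t_n=\|c_n-\bar z\|$. Suppose that $d(z_n,T)\ge4\rho>0$ for all large $n$; in particular $\rho\le1/4$. Choose $z_n^*\in N_c\cap B_{Z^*}$ with $\langle z_n^*,z_n\rangle\ge4\rho$. Then choose $n_1<n_2<\cdots$ so that
$$t_{n_k}\le\rho^{k^2},\qquad\Big|\sum_{j<k}\rho^j\langle z_{n_j}^*,z_{n_k}\rangle\Big|\le\rho^{k+1}.$$
The functional $z^*=\sum_j\rho^jz_{n_j}^*$ lies in $N_c$, and $\langle z^*,z_{n_k}\rangle\ge(4-1-2)\rho^{k+1}$. The hypothesis gives $\langle z^*,z_{n_k}\rangle\le b\rho^{\alpha k^2}$ for large $k$, a contradiction. □

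**Example 3.1.** Let $\phi(s)=s+\frac12\sin s$. In the Hilbert space $\mathbb R\times L^2(0,1)$, consider
$$\Omega:=\{(t,x):t\ge\|\phi\circ x\|\},\qquad T:=\{(t,x):t\ge\tfrac32\|x\|\}.$$
Since $\phi$ is $\frac32$-Lipschitz, $\Omega+T\subset\Omega$. Also $\phi\circ(sh)/s\to\frac32h$ as $s\downarrow0$, by dominated convergence. Hence $T_c(\Omega,0)=T$, and $N_c(\Omega,0)$ is generated by the pairs $(-1,x^*)$ with $\|x^*\|\le\frac32$.

For such a pair and $(t,x)\in\Omega$, the identity $s=\frac23\phi(s)+\frac13(s-\sin s)$ gives
$$-t+\langle x^*,x\rangle\le\tfrac13\langle x^*,x-\sin x\rangle=o(\|x\|).$$
Indeed, $(x-\sin x)/\|x\|$ is bounded in $L^2$ and tends to zero in $L^1$ as $x\to0$, so it tends to zero weakly. Thus $\Omega$ is Fréchet regular at $0$. Moreover $t\ge\|x\|/2$ on $\Omega$, so Proposition 3.1(ii) gives $\gamma(\Omega,0)\ge1/\sqrt5$.

Condition (S) fails. The points $(\|x\|,x)$ with $x=2\pi\mathbf 1_E$ lie in $\Omega$ and tend to $0$ with the measure of $E$. Their secants stay at a fixed positive distance from $T$.

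We now prepare the proof of the main theorem. For $0<r<1$, an *$r$-sequence* is a sequence $(v_n,u_n,w_n)=(y_n,x_n,a_n)/\|x_n\|$ such that
$$(y_n,x_n)\in\operatorname{gph}(M),\quad a_n\in A,\quad 0\ne x_n\to0,\quad\|v_n\|+\|u_n-w_n\|\le r.$$
An $r$-sequence exists whenever $1/r<\tau$. If $\tau=\infty$, there is one with $\|v_n\|+\|u_n-w_n\|\to0$, which we call a *vanishing sequence*. Every $r$-sequence yields secant sequences
$$\mathbf p=\Big(\frac{(v_n,u_n)}{1+\|v_n\|}\Big)\ \text{ of }\operatorname{gph}(M),\qquad\mathbf q=\Big(\frac{w_n}{\|w_n\|}\Big)\ \text{ of }A.$$

Let $\Delta(L)$ be the set of finitely supported probability vectors on $L\subset\mathbb N$, and write $\lambda[u]=\sum\lambda_nu_n$. Fix $\gamma_0\in(0,1]$, an infinite set $L$ and $\varepsilon>0$. If all subsequences of $\mathbf p$ have $\gamma$-value at least $\gamma_0$, there is $\lambda\in\Delta(L)$ with
$$d\big((\lambda[v],\lambda[u]),P\big)\le\varepsilon,\qquad\|\lambda[u]\|\ge\gamma_0-2r-\varepsilon.\tag{5}$$
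If all subsequences of $\mathbf q$ have $\gamma$-value at least $\gamma_0$, there is $\mu\in\Delta(L)$ with
$$d(\mu[w],Q)\le\varepsilon,\qquad\|\mu[u]\|\ge\gamma_0-2r-\varepsilon.\tag{6}$$
To see this, pass to a subset of $L$ along which $1+\|v_n\|$ and $\|w_n\|$ converge. Both limits are at least $1-r$. Now apply Definition 3.1 to a distant tail, and use $\|\lambda[v]\|\le r$ and $\|\mu[u]-\mu[w]\|\le r$.

**Lemma 3.1.** *Suppose that (2) holds, and let $\gamma_0\in(0,1]$ and $0<r<\gamma_0/4$. Suppose there is an $r$-sequence for which all subsequences of $\mathbf p$ and of $\mathbf q$ have $\gamma$-value at least $\gamma_0$. Then $r\ge\gamma_0^2\sigma/200$.*

*Proof.* Put $\kappa=\gamma_0/2$. For small $\varepsilon$, the lower bounds in (5) and (6) are at least $\kappa$.

*Step 1: two compact families of sequences.* Let $\Lambda$ consist of the triples $(y^*,x_1^*,x_2^*)$ such that
$$y^*\in B_{Y^*},\quad x_1^*\in D_c^*M^{-1}(\bar x,\bar y)(y^*),\quad x_2^*\in N_c(A,\bar x)\cap B_{X^*},\quad\|x_1^*+x_2^*\|\le\sigma.$$
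This set is weak\* closed, and $\|x_1^*\|\le1+\sigma$ on it. Hence it is weak\* compact. To each triple we associate the sequences
$$g_1(n)=\langle x_1^*,u_n\rangle-\langle y^*,v_n\rangle,\qquad g_2(n)=\langle x_2^*,w_n\rangle.$$
The sets $K_1,K_2$ of all such sequences are compact in $\mathbb R^{\mathbb N}$, and
$$|g_1(n)+g_2(n)-\langle x_1^*+x_2^*,u_n\rangle|\le r.\tag{7}$$
By (5) and (6), for $i\in\{1,2\}$, every infinite $L$ and all small $\varepsilon>0$, there is $\nu\in\Delta(L)$ with
$$\|\nu[u]\|\ge\kappa\qquad\text{and}\qquad\nu[g]\le(1+\sigma)\varepsilon\ \text{ for all }g\in K_i.\tag{8}$$

*Step 2: an asymptotic lower bound.* By (8), no $g\in K_i$ can exceed a positive constant on an infinite set. Thus $\limsup_n g(n)\le0$. From (2) and (7) we get $\limsup_n\langle x^*,u_n\rangle\le r$ for all $x^*\in\sigma B_{X^*}$. Replacing $x^*$ by $-x^*$ gives $\liminf_n\langle x^*,u_n\rangle\ge-r$.

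By (7) again, $\liminf_n(g_1+g_2)(n)\ge-2r$ for every triple in $\Lambda$. Since both upper limits are nonpositive,
$$\liminf_n g(n)\ge-2r\quad\text{for all }g\in K_1\cup K_2.$$

*Step 3: one family dominates the other.* Let $\theta=\kappa\sigma/4$ and $\mathcal F_i=\mathcal F_\theta(K_i)$. Apply Lemma 2.4 with $\beta=3r$ first to $K_1$ and then to $K_2$, and afterwards apply Lemma 2.3. We obtain an infinite $L$ and an index $i$ such that the conclusion of Lemma 2.4 holds for $K_i$ on $L$, and
$$\mathcal F_1|L\ \cup\ \mathcal F_2|L\ \subset\ \mathcal F_i.$$
Take $\nu\in\Delta(L)$ as in (8) for this $i$. If $E$ belongs to $\mathcal F_1|L$ or to $\mathcal F_2|L$, some $g\in K_i$ has $g\ge\theta$ on $E$ and $g\ge-3r$ on $L$. Hence $\theta\nu(E)-3r\le\nu[g]$, and (8) gives
$$\nu(E)\le\frac{3r+(1+\sigma)\varepsilon}{\theta}.\tag{9}$$

*Step 4: conclusion.* Choose $x^*$ with $\|x^*\|=\sigma$ and $\langle x^*,\nu[u]\rangle\ge\kappa\sigma$. By (2), $x^*=x_1^*+x_2^*$ for some triple in $\Lambda$. For the associated $g_1,g_2$, let
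$$E_j=\{n\in\operatorname{supp}\nu:g_j(n)\ge\theta\},\qquad j=1,2.$$
Both sets satisfy (9). On $E_1\cup E_2$ we have $\langle x^*,u_n\rangle\le\sigma$. On the rest of the support, (7) gives $\langle x^*,u_n\rangle\le2\theta+r$. Therefore
$$\kappa\sigma\le2\theta+r+2\sigma\,\frac{3r+(1+\sigma)\varepsilon}{\theta}.$$
Letting $\varepsilon\downarrow0$, we obtain $\kappa\sigma/2\le r+24r/\kappa\le25r/\kappa$. Thus $r\ge\kappa^2\sigma/50=\gamma_0^2\sigma/200$. □

The following is the main theorem. Part (i) contains Theorem 3.2 of (Huang & Wei, 2015).

**Theorem 3.1.** *Let $X,Y$ be Banach spaces, $M:Y\rightrightarrows X$ a closed multifunction, $A\subset X$ a closed set and $\bar x\in M(\bar y)\cap A$.*

*(i) Suppose that $M$ satisfies Condition (C) at $(\bar y,\bar x)$ and $A$ satisfies Condition (C) at $\bar x$. Then strong calmness of $M$ at $(\bar y,\bar x)$ over $A$, inclusion (2) for some $\sigma>0$, and equality (4) are equivalent.*

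*(ii) If $\gamma:=\min\{\gamma(\operatorname{gph}(M),(\bar y,\bar x)),\ \gamma(A,\bar x)\}>0$, then*
$$\frac1\eta\ \le\ \tau\ \le\ \max\Big\{\frac4\gamma,\ \frac{200}{\gamma^2\eta}\Big\}.\tag{10}$$

*Proof.* (i) By Lemma 2.1, it remains to show that (2) is incompatible with $\tau=\infty$. Suppose both hold, and take a vanishing sequence. For infinite $L\subset\mathbb N$, put
$$\Gamma(L):=\min\{\gamma(\mathbf p|_L),\gamma(\mathbf q|_L)\}.$$
Since $v_n\to0$, Condition (C) gives $\Gamma(L)>0$. Also, $\Gamma(L')\le\Gamma(L)$ whenever $L'\setminus L$ is finite.

There are an infinite $N$ and $\gamma_0>0$ such that $\Gamma(L)\ge\gamma_0$ for all infinite $L\subset N$. Otherwise we could choose $L_1\supset L_2\supset\cdots$ with $\Gamma(L_k)<1/k$, and a diagonal set would have $\Gamma=0$.

For every $r\in(0,1)$, a tail of the sequence indexed by $N$ is an $r$-sequence. This contradicts Lemma 3.1 when $r<\min\{\gamma_0/4,\gamma_0^2\sigma/200\}$.

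(ii) The lower bound is Lemma 2.1(ii). For the upper bound we may assume $\eta>0$ and $\tau>0$. Let $0<\sigma<\eta$ and $r>1/\tau$. If $r<\gamma/4$, an $r$-sequence exists, and Lemma 3.1 gives $r\ge\gamma^2\sigma/200$. Hence $1/\tau\ge\min\{\gamma/4,\gamma^2\sigma/200\}$. Let $\sigma\uparrow\eta$. □

The next theorem shows that the hypothesis of part (ii) is forced by its conclusion.

**Theorem 3.2.** *Let $A\subset X$ be closed, $\bar x\in A$ and $\gamma=\gamma(A,\bar x)$.*

*(i) If $\gamma>0$, then $\tau\le 2/\gamma+1/(\gamma\eta)$ for every closed $M$ with $\bar x\in M(\bar y)$ whose graph satisfies Condition (S) at $(\bar y,\bar x)$.*

*(ii) Let $b\ge0$ and $c\ge1$. Suppose that*
$$\tau(M,A)\le b+\frac c{\eta(M,A)}\tag{11}$$
*at $(0,\bar x)$ for every $M:\mathbb R\rightrightarrows X$ with closed convex graph and $\bar x\in M(0)$. Then $\gamma\ge1/c$.*

*Proof.* (i) Let $0<\sigma<\eta$, and let $r\in(0,1)$ satisfy $1/r<\tau$. Take an $r$-sequence. By Condition (S), $d((v_n,u_n),P)\le\varepsilon$ on some tail $L$. Choose $\mu\in\Delta(L)$ as in (6). By convexity, $d((\mu[v],\mu[u]),P)\le\varepsilon$. Moreover,
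$$\|\mu[v]\|+d(\mu[u],Q)\le r+\varepsilon.$$
Apply Lemma 2.1(i) to a nearby point of $P$ and let $\varepsilon\downarrow0$. This gives $\sigma(\gamma-2r)\le r$, that is, $1/r\le(2+1/\sigma)/\gamma$. Since $2/\gamma>1$, the assertion follows.

(ii) Suppose that $\gamma(\mathbf z)<\gamma'<1/c$ for a secant sequence $z_n=a_n/t_n$, where $a_n\in A$ and $t_n=\|a_n\|$. Choose $k$ so that every $z\in\operatorname{co}\{z_n:n\ge k\}$ with $d(z,Q)\le1/k$ has $\|z\|\le\gamma'$. The other points of this convex hull have $\|z\|\le1<k\,d(z,Q)$. Hence
$$\|z\|\le\gamma'+k\,d(z,Q)\quad\text{for all }z\in D:=\overline{\operatorname{co}}\{z_n:n\ge k\}.$$

For $0<r\le\gamma'/k$, define $M(y)=(y/r)D$ for $y\ge0$ and $M(y)=\emptyset$ for $y<0$. Since $D$ is closed, bounded and convex, $\operatorname{gph}(M)$ is a closed convex cone. It therefore equals $P$. For $(v,u)\in P$,
$$\|u\|\le\frac{\gamma'}r\,v+k\,d(u,Q)\le\frac{\gamma'}r\big(v+d(u,Q)\big).$$
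So $1/\eta\le\gamma'/r$ by Lemma 2.1(i). On the other hand, $a_n\in M(rt_n)\cap A$ for $n\ge k$, so $\tau\ge1/r$. Now (11) gives $1\le br+c\gamma'$. Letting $r\downarrow0$ yields a contradiction. □

**Remark 3.1.** Convex sets satisfy Condition (S). So a set admits an estimate (11) if and only if its constant $\gamma$ is positive, and then $1/\gamma$ is the least admissible $c\ge1$.

Combining this with Theorem 3.1 gives a transfer principle. Suppose that $\operatorname{gph}(M)$ and $A$, each used as a constraint set, satisfy (11) against all *convex* multifunctions. Then the nonconvex pair satisfies
$$\tau(M,A)\le\max\{4c,\ 200c^2/\eta(M,A)\}.$$

The next two examples show that the square is needed and that the transfer principle fails for the bare equivalence of (1) and (2). Both use the following construction.

The space $X$ is a product of sequence spaces with a monotone norm. The sets $T_1,T_2$ are closed convex cones of nonnegative vectors. The bounded sequence $\xi_n\ge0$ has the unit vector $e_n$ as a component, in a factor contained in $c_0$ whose norm dominates the supremum norm. Put
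$$A_i:=T_i+\big(\{0\}\cup\{\xi_n/n:n\in\mathbb N\}\big),\qquad i=1,2.$$
These sets are closed, and $T_c(A_i,0)=T_i$. Indeed, $A_i+T_i\subset A_i$ gives one inclusion. Conversely, a tangent vector is a limit of vectors $q_n+\alpha_n\xi_{k_n}$ with $q_n\in T_i$, $\alpha_n\ge0$ and $k_n\to\infty$. Looking at the $k_n$-th coordinate shows that $\alpha_n\to0$.

Similarly, every secant sequence of $A_i$ has a subsequence of the form
$$z_n=q_n+\alpha\xi_{k_n}+o(1),\qquad q_n\in T_i,\quad\alpha\in[0,1],\quad k_1<k_2<\cdots.\tag{12}$$

**Example 3.2.** Fix an integer $m\ge2$. Let $X=\mathbb R\times c_0$ with the norm
$$\|(t,x)\|=\max\Big\{\frac{|t|}{m^2},\ \|x\|_\infty,\ \frac1m\sup_{|E|=m^2}\sum_{n\in E}|x(n)|\Big\}.$$
Take $\xi_n=(1,e_n)$ and
$$T_1=\Big\{(t,x):x\ge0,\ \sum_nx(n)\le\frac tm\Big\},\qquad T_2=\Big\{(t,x):0\le x(n)\le\frac t{m^2}\ \text{for all }n\Big\}.$$

For $A_1$, give one term of (12) the weight $1/m$, and spread the remaining weight equally over many later terms. The result has norm at least $1/m$ by monotonicity. It approaches $T_1$, because $(1,e_k/m)\in T_1$. So $\gamma(A_1,0)\ge1/m$.

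For $A_2$, average $m^2$ consecutive terms of (12). The average of the $\xi$-parts lies in $T_2$ and has norm $\alpha/m$. Since $\|(t,x)\|\le t/m$ on $T_2$, the first coordinate of $q_n$ is at least $m(1-\alpha)-o(1)$. Hence the whole average has norm at least $\max\{\alpha,1-\alpha\}/m-o(1)$. So $\gamma(A_2,0)\ge1/(2m)$.

Let $A=A_2$ and $M(y)=\{(t,x)\in A_1:t=m^2y\}$ for $y\in\mathbb R$. The graph of $M$ is the image of $A_1$ under the linear map $J(t,x)=(t/m^2,(t,x))$, and $\|z\|\le\|Jz\|\le2\|z\|$. Hence $P=JT_1$, and the constant in Theorem 3.1(ii) satisfies $\gamma\ge1/(2m)$.

Let $z=(t,x)\in T_1$, $z'=(t',x')\in T_2$ and $d=\|z-z'\|$. Then
$$\|x\|_\infty\le d+t'/m^2\le2d+t/m^2.$$
The other two terms in $\|z\|$ are at most $t/m^2$. Thus $\|z\|\le t/m^2+2d(z,T_2)$, and so $\eta\ge1/2$. The points $\xi_n/n\in M(1/(nm^2))\cap A$ show that $\tau\ge m^2$.

Letting $m\to\infty$, we see that no estimate $\tau\le C\gamma^{-p}(1+1/\eta)$ with an absolute constant $C$ and $p<2$ is valid. The example also shows that the equality $\tau=1/\eta$ can fail when $\gamma>0$.

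**Example 3.3.** Let $m_j=2^{j^2}$. For $i=1,2$, let $Z_i$ be the completion of the finitely supported sequences under the norm
$$\|x\|_i=\sup\Big\{|E|^{-1/2}\sum_{n\in E}|x(n)|:\ |E|=1,\text{ or }|E|=m_j\text{ with }j\equiv i\ (\mathrm{mod}\ 2)\Big\}.$$
If $|E|=m_j$ with $j\equiv i$, then
$$\|\mathbf 1_E\|_i=\sqrt{m_j},\qquad\|\mathbf 1_E\|_{3-i}\le\max\{\sqrt{m_{j-1}},\,m_j/\sqrt{m_{j+1}}\}=o(\sqrt{m_j}).\tag{13}$$
Take $X=Z_1\times Z_2$ and $\xi_n=(e_n,e_n)$. Let $T_i$ be the positive cone of the $i$-th factor.

Over $A_i$, conditions (1) and (2) are equivalent for every multifunction satisfying Condition (S). To see this, suppose that (2) holds and that there is a vanishing sequence. Then $d((0,w_n),P)\to0$, and a subsequence of $(w_n)$ has the form (12). If $\alpha=0$, this contradicts Lemma 2.1(i). If $\alpha>0$, sum $m_j$ consecutive terms, where $j\equiv i$, and let their indices tend to infinity. Lemma 2.1(i) then gives $\sigma\|\mathbf 1_E\|_i\le\|\mathbf 1_E\|_{3-i}$ for $|E|=m_j$. This contradicts (13) for large $j$. The same argument applies to the constraint set $\{0\}\times A_1\subset\mathbb R\times X$.

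Now let $\operatorname{gph}(M)=\{0\}\times A_1$ and $A=A_2$. Since $d(u,T_2)=\|u\|$ on $T_1$, we have $\eta\ge1$. Yet $\xi_n/n\in M(0)\cap A$ for all $n$, so $M$ is not strongly calm over $A$.

We next identify the spaces in which Fréchet regularity alone suffices. Recall that $X$ has the *Schur property* if every weakly null sequence in $X$ is norm null.

**Theorem 3.3.** *For a Banach space $X$, the following are equivalent. In (ii) and (iii), $Y$, $M$, $A$ and $(\bar y,\bar x)$ range over all data as in Theorem 3.1.*

*(i) $X$ has the Schur property.*

*(ii) Whenever $\hat D^*M^{-1}(\bar x,\bar y)(Y^*)+\hat N(A,\bar x)$ is norm dense in $X^*$, $M$ is strongly calm at $(\bar y,\bar x)$ over $A$.*

*(iii) Whenever $\operatorname{gph}(M)$ and $A$ are Fréchet regular at the reference points, strong calmness is equivalent to (2) for some $\sigma>0$.*

*Proof.* (i)⇒(ii). If $\tau=\infty$, take a vanishing sequence. By the definition of Fréchet normals, $\limsup_n\langle x^*,u_n\rangle\le0$ for every $x^*$ in the set in (ii). By density, this holds for all $x^*\in X^*$. So the unit vectors $u_n$ tend weakly to zero, contrary to (i).

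(ii)⇒(iii). This follows from Lemma 2.1.

(iii)⇒(i). Suppose that $(u_n)$ is a weakly null sequence of unit vectors. Put $A=\{0\}\cup\{u_n/n:n\in\mathbb N\}$ and $M(y)=X$ for $y\in\mathbb R$. Then $\hat N(A,0)=X^*$, so both sets are Fréchet regular and (2) holds with $\sigma=1$. But $0$ is not isolated in $M(0)\cap A$, so (1) fails. □

Finally, we apply Theorem 3.1 to the constraint system
$$G(y):=\{x\in A:g(x)+y\in D\},$$
where $g:X\to Y$ is continuously differentiable and $D\subset Y$ is closed. Strong calmness of $G$ is understood over $X$. Huang and Wei (2015, Proposition 3.4) gave a sufficient condition for it when $D$ is subsmooth and $A$ satisfies Condition (S).

**Proposition 3.2.** *Let $\bar x\in G(\bar y)$ and $\bar d=g(\bar x)+\bar y$. Suppose that $A$ and $D$ satisfy Condition (C) at $\bar x$ and $\bar d$, respectively. Then $G$ is strongly calm at $(\bar y,\bar x)$ if and only if*
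$$\nabla g(\bar x)^*\big(N_c(D,\bar d)\big)+N_c(A,\bar x)=X^*.\tag{14}$$

*Proof.* Let $M(y)=g^{-1}(D-y)$ and $S=\nabla g(\bar x)$. Strong calmness of $M$ over $A$ clearly implies that of $G$. For the converse, note that $x\in M(y)$ and $a\in A$ give $a\in G(y+g(x)-g(a))$, and that $g$ is locally Lipschitz.

The $C^1$ diffeomorphism $(y,x)\mapsto(g(x)+y,x)$ maps $\operatorname{gph}(M)$ onto $D\times X$. Hence
$$P=\{(v,u):v+Su\in T_c(D,\bar d)\}.$$
It follows that (4) is the same as (14), and that $d((v,u),P)\le d(v+Su,T_c(D,\bar d))$.

It remains to check Condition (C) for $M$. Let $\mathbf z=((v_n,u_n))$ be a secant sequence arising from points $(y_n,x_n)$ at distance $t_n$ from $(\bar y,\bar x)$. Then
$$d_n:=\frac{g(x_n)+y_n-\bar d}{t_n}=v_n+Su_n+o(1).$$
Pass to a subsequence along which $\|d_n\|\to\alpha$. If $\alpha=0$, then $\gamma(\mathbf z)=1$. Otherwise $\mathbf d=(d_n/\|d_n\|)$ is a secant sequence of $D$, after finitely many terms are discarded. Using the same convex combinations for both sequences gives
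$$\gamma(\mathbf z)\ge\frac{\alpha\,\gamma(\mathbf d)}{\max\{1,\|S\|\}}>0.$$
Theorem 3.1(i) now applies. □

## 4. Conclusions

The dual characterization of strong calmness over a constraint set holds in every Banach space under Condition (C), which is strictly weaker than Condition (S) already in Hilbert spaces. Among hypotheses on closed sets imposed on both the graph and the constraint set, positivity of $\gamma$ is the weakest one that admits convex sets and yields a linear estimate of $\tau$ by $1/\eta$. The order $\gamma^{-2}$ of that estimate is optimal.

The necessity statement concerns the linear estimate. We do not claim that Condition (C) is necessary for the bare equivalence of (1) and (2). Example 3.3 shows that this equivalence cannot be tested on the graph and the constraint set separately against partners satisfying Condition (S).
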